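\documentclass[12pt]{amsart}
\usepackage{times,amssymb}

\parskip=\smallskipamount

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\E}{E}
\renewcommand{\Pr}[1]{P\left(#1\right)}

\title[Permuted products of exponentials]{A short proof of convergence for permuted products of exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anshelevich and Nguyen proved that if the row averages of a triangular array of $d \times d$ matrices tend to $A$, and the norms satisfy a growth condition, then the randomly permuted products $\prod_{i \leq tn} e^{A_{\sigma(i),n}/n}$ tend to $e^{tA}$ uniformly on $[0,1]$. We derive this theorem, under a weaker growth condition, from one integration by parts and Doob's inequality for a real martingale. The same argument proves their theorem on bounded arrays in a Banach algebra, with $o(n)$ types of elements per row in place of $o(n/\log n)$. An example shows that the restriction on the number of types cannot be omitted.
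\end{abstract}

\maketitle

\section{Introduction}

Consider a triangular array $\set{A_{i,n} : 1 \leq i \leq n,\ n \in \mathbb{N}}$ in a Banach algebra $\mathcal{M}$, taken as usual to have a unit of norm one. Assume throughout that
\[
A_n = \frac{1}{n} \sum_{i=1}^n A_{i,n} \rightarrow A.
\]
For a permutation $\sigma \in S(n)$, put
\[
D_n(\sigma) = \sup_{0 \leq t \leq 1} \norm{\prod_{i=1}^{[tn]} e^{A_{\sigma(i),n}/n} - e^{tA}},
\]
where the factors are ordered from left to right. When $\sigma$ is uniformly distributed, $D_n$ is a random variable. No assumption is made on the joint distribution of the permutations for different $n$.

Anshelevich and Nguyen \cite{AN} found two settings in which $D_n \rightarrow 0$. This note gives one short argument covering both, in each case under weaker hypotheses. In the first setting, each row is well approximated by few elements.

\begin{Thm}
\label{Thm:Types}
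Let the array be uniformly bounded, and let $c_n = o(n)$ be positive integers. Suppose that for every $n$ there are $B_{1,n}, \ldots, B_{c_n,n} \in \mathcal{M}$ and a map $i \mapsto j(i)$ with
\[
\gamma_n = \frac{1}{n} \sum_{i=1}^n \norm{A_{i,n} - B_{j(i),n}} \rightarrow 0.
\]
Then $D_n \rightarrow 0$ almost surely.
\end{Thm}

For $c_n = o(n/\log n)$ this is \cite[Theorem~1]{AN}. The main theorem concerns matrices, whose norms are allowed to grow. Write
\[
L^\infty_n = \max_{1 \leq i \leq n} \norm{A_{i,n}}, \qquad L^1_n = \frac{1}{n} \sum_{i=1}^n \norm{A_{i,n}}.
\]

\begin{Thm}
\label{Thm:Main}
Fix $d$, and let $\mathcal{M} = M_d(\mathbb{C})$ with the operator norm. If
\begin{equation}
\label{Eq:1}
(L^1_n)^3 L^\infty_n = o(n),
\end{equation}
then $D_n \rightarrow 0$ in probability. If
\begin{equation}
\label{Eq:2}
(L^1_n)^3 L^\infty_n = o(n/\log n),
\end{equation}
then $D_n \rightarrow 0$ almost surely.
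\end{Thm}

This contains \cite[Theorem~2]{AN}. There, convergence in probability is obtained from the first of the conditions
\begin{equation}
\label{Eq:AN}
(L^1_n)^{4+\delta} e^{3 L^1_n} L^\infty_n = o(n), \qquad (L^1_n)^{3} e^{3 L^1_n} L^\infty_n = o(n/\log n),
\end{equation}
with some $\delta > 0$, and almost sure convergence from the two together. The second condition clearly implies \eqref{Eq:2}. The first implies \eqref{Eq:1} even when $L^1_n$ is small: since $L^\infty_n \leq n L^1_n$, the ratio $q_n = (L^1_n)^3 L^\infty_n/n$ is at most $(L^1_n)^4$, and so $q_n^{(5+\delta)/4} \leq (L^1_n)^{1+\delta} q_n \rightarrow 0$.

\begin{Example}
Suppose that all the matrices in the $n$th row have norm $R_n$. Either condition in \eqref{Eq:AN} forces $R_n = O(\log n)$. Theorem~\ref{Thm:Main} gives convergence in probability for $R_n = o(n^{1/4})$, and almost sure convergence for $R_n = o((n/\log n)^{1/4})$.
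\end{Example}

As in \cite{AN}, the proof of Theorem~\ref{Thm:Main} first passes from products to sums and then estimates the sums. The original argument cuts each row into blocks of a carefully chosen length and makes a Taylor expansion on each block. It controls the block averages of both the matrices and their norms, using the matrix Bernstein inequality and a theorem comparing sampling with and without replacement. None of these steps is needed here. An exact identity reduces the problem to the partial sums of the row (Proposition~\ref{Prop:Products}). These are handled one real coordinate at a time, by a martingale whose final value is a sum with independent random signs (Lemma~\ref{Lemma:Sums}). The only probabilistic results quoted are Doob's inequality and the Borel--Cantelli lemma. Working in coordinates gives a worse dependence on $d$ in the tail bound, which is harmless because $d$ is fixed.

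\begin{Remark}[Literature review]
Both ingredients come from well-known circles of ideas. The contribution of this note is to combine them into an elementary proof of the theorems above.

Proposition~\ref{Prop:Products} is a form of Opial's criterion \cite{Opial} for the continuous dependence of solutions of linear differential equations on their coefficients. For unitary evolutions, the identity \eqref{Eq:Identity} behind it is Lemma~1 of Burgarth, Facchi, Gramegna and Yuasa \cite{BFGY}, who apply it to random Trotter formulas. Komagorov \cite[Lemma~3.4]{Komagorov} uses the same interpolation and integration by parts, together with Gr\"onwall's inequality, for sequences of operators whose average norms are bounded. Earlier, Emme and Hubert \cite{EH} used Abel summation for such sequences of matrices. Our average norms may be unbounded. To avoid exponential factors like those in \eqref{Eq:AN}, we bound the norm of the product in terms of the error being estimated.

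Maximal inequalities for randomly rearranged sums go back to Garsia, and comparisons with sums with random signs to Chobanyan; see \cite{CS,PS}. Lemma~\ref{Lemma:Sums} is an inequality of this classical kind, and we claim no novelty for it. Its proof uses the standard martingale of the empirical process \cite{SW}, a continuous-time counterpart of the sampling martingales in \cite{Serfling,BM}. Treating the two halves of the sum by symmetry is the folding device used in \cite{PS}.

Arrays with a fixed finite number of types were studied by Anshelevich and Pritchett \cite{AP}. For concentration of products of independent matrices, see \cite{HW,HNTW}.
\end{Remark}

Section~2 contains the two ingredients and the proof of Theorem~\ref{Thm:Types}. Section~3 deduces Theorem~\ref{Thm:Main} directly from the same two ingredients. It ends with an example showing that this theorem fails in a general Banach algebra, a question left open in \cite{AN}.

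\section{Banach algebra results}

The additive counterpart of $D_n$ is
\[
Z_n(\sigma) = \max_{0 \leq k \leq n} \norm{\frac{1}{n} \sum_{i=1}^k (A_{\sigma(i),n} - A_n)}.
\]

\begin{Prop}
\label{Prop:Products}
For every $\eps > 0$ there is an $\eta > 0$ such that, for all sufficiently large $n$ and all $\sigma \in S(n)$,
\[
L^1_n Z_n(\sigma) \leq \eta \quad \Longrightarrow \quad D_n(\sigma) < \eps.
\]
\end{Prop}

\begin{proof}
Let $K = \sup_n e^{\norm{A_n}} < \infty$. Fix $n$ and $\sigma$, and abbreviate $L = L^1_n$, $Z = Z_n(\sigma)$. For $\frac{k-1}{n} < s \leq \frac{k}{n}$, define
\[
a(s) = A_{\sigma(k),n}, \qquad W(s) = \left( \prod_{i=1}^{k-1} e^{A_{\sigma(i),n}/n} \right) e^{(s - \frac{k-1}{n}) A_{\sigma(k),n}},
\]
and let $W(0) = 1$. Then $W$ is continuous, and $W' = W a$ away from the points $k/n$. The function $G(s) = \int_0^s (a(u) - A_n) \,du$ interpolates linearly between the partial sums in the definition of $Z$, so $\norm{G(s)} \leq Z$. By the product rule,
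\[
\frac{d}{ds} \Bigl[ W(s) (1 - G(s)) e^{(t-s) A_n} \Bigr] = W(s) \bigl( G(s) A_n - a(s) G(s) \bigr) e^{(t-s) A_n}.
\]
Integration over $[0,t]$ gives
\begin{equation}
\label{Eq:Identity}
W(t) - e^{t A_n} = W(t) G(t) + \int_0^t W(s) \bigl( G(s) A_n - a(s) G(s) \bigr) e^{(t-s) A_n} \,ds.
\end{equation}
Let $\Delta = \max_{0 \leq t \leq 1} \norm{W(t) - e^{t A_n}}$. Since $\norm{W(s)} \leq K + \Delta$ and $\norm{A_n} \leq \int_0^1 \norm{a(s)} \,ds = L$, the identity yields
\[
\Delta \leq (K + \Delta) \rho, \qquad \text{where } \rho = Z + 2 K L Z.
\]
Hence $\Delta \leq 2 K \rho$ whenever $\rho \leq 1/2$.

Now suppose that $L Z \leq \eta$. As $Z \leq 2L$, we have $Z^2 \leq 2 \eta$, and so $\rho \leq \sqrt{2 \eta} + 2 K \eta$. Thus $\Delta < \eps/2$ if $\eta$ is small enough, depending only on $\eps$ and $K$. Finally,
\[
D_n(\sigma) \leq \Delta + \sup_{0 \leq t \leq 1} \norm{e^{[tn] A_n/n} - e^{tA}}.
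\]
The last term does not depend on $\sigma$. It tends to zero because $A_n \rightarrow A$ and the exponential is Lipschitz on bounded sets.
\end{proof}

We use Doob's inequality in the following form: if $X$ is a nonnegative right-continuous submartingale on $[0,T]$ and $c > 0$, then $\Pr{\sup_{t \leq T} X(t) \geq c} \leq \E [X(T)]/c$. See \cite[Chapter~II, \S 1]{RY}.

\begin{Lemma}
\label{Lemma:Sums}
Let $x_1, \ldots, x_n$ be real numbers with average $\bar{x}$, and let $v > 0$ satisfy $\sum_i x_i^2 \leq v$. For uniformly distributed $\sigma \in S(n)$ and $r > 0$,
\[
\Pr{\max_{0 \leq k \leq n} \sum_{i=1}^k (x_{\sigma(i)} - \bar{x}) > r} \leq 2 e^{-r^2/(2v)}.
\]
\end{Lemma}

\begin{proof}
Centering does not increase $\sum_i x_i^2$, so assume that $\sum_i x_i = 0$. Generate $\sigma$ by sorting independent uniform points $U_1, \ldots, U_n$ of $(0,1)$, so that $U_{\sigma(1)} < \dots < U_{\sigma(n)}$. The partial sums in question are then the values of
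\[
F(t) = \sum_i x_i \ind{U_i \leq t} = - \sum_i x_i \ind{U_i > t}, \qquad 0 \leq t \leq 1.
\]
Since $\Pr{U_i > t \mid U_i > s} = \frac{1-t}{1-s}$ for $s < t$, the independent processes $\ind{U_i > t}/(1-t)$ are martingales on $[0, 1/2]$ in the filtration they jointly generate. Hence so is $Y(t) = F(t)/(1-t)$. Its final value is
\[
Y(1/2) = 2 \sum_i x_i \ind{U_i \leq 1/2} = \sum_i \theta_i x_i,
\]
where the $\theta_i = 2 \cdot \ind{U_i \leq 1/2} - 1$ are independent symmetric signs. If $F(t) > r$, then $Y(t) > r$. So Doob's inequality for $e^{\lambda Y}$, with $\lambda = r/v$, gives
\[
\Pr{\sup_{t \leq 1/2} F(t) > r} \leq e^{-\lambda r} \prod_i \cosh(\lambda x_i) \leq e^{-\lambda r + \lambda^2 v/2} = e^{-r^2/(2v)}.
\]
Replacing each $(x_i, U_i)$ by $(-x_i, 1 - U_i)$ turns $F(t)$ into $F(1-t)$, except at the jump times. So the same bound holds for the supremum over $t \geq 1/2$.
\end{proof}

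\begin{proof}[Proof of Theorem~\ref{Thm:Types}]
Let $R > 0$ bound all the $\norm{A_{i,n}}$. Replace each $B_{j,n}$ by the nearest of the $A_{i,n}$ with $j(i) = j$, or by $0$ if there are none. This at most doubles $\gamma_n$, so we may assume that $\norm{B_{j,n}} \leq R$.

Fix $n$, let $p_j$ be the proportion of indices $i$ with $j(i) = j$, and put
\[
y_{j,k} = \frac{1}{n} \sum_{i=1}^k \left( \ind{j(\sigma(i)) = j} - p_j \right).
\]
The $k$th partial sum in the definition of $Z_n$ lies within $2 \gamma_n$ of $\sum_j y_{j,k} B_{j,n}$. Therefore
\[
Z_n \leq 2 \gamma_n + R \max_k \sum_j \abs{y_{j,k}} = 2 \gamma_n + R \max_{\xi \in \set{\pm 1}^{c_n}} \max_k \sum_j \xi_j y_{j,k}.
\]
For fixed $\xi$, the last sum is the centered partial sum in Lemma~\ref{Lemma:Sums} for $x_i = \xi_{j(i)}/n$, and we may take $v = 1/n$. So for every $r > 0$,
\[
\Pr{Z_n > 2 \gamma_n + R r} \leq 2^{c_n + 1} e^{-n r^2/2}.
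\]
These bounds are summable, since $c_n = o(n)$. By the Borel--Cantelli lemma, $Z_n \rightarrow 0$ almost surely. As $L^1_n \leq R$, Proposition~\ref{Prop:Products} completes the proof.
\end{proof}

\section{Matrix algebra results}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Given $\eps > 0$, take $\eta$ from Proposition~\ref{Prop:Products}. Rows with $L^1_n = 0$ always satisfy $L^1_n Z_n \leq \eta$, so assume that $L^1_n > 0$. Let $\varphi$ range over the $4 d^2$ real-linear functionals $\pm \operatorname{Re} X_{pq}$, $\pm \operatorname{Im} X_{pq}$ of a matrix $X$. Since the Frobenius norm dominates the operator norm,
\[
\max_\varphi \abs{\varphi(X)} \leq \norm{X} \leq \sqrt{2} \, d \max_\varphi \varphi(X).
\]
For each $\varphi$, apply Lemma~\ref{Lemma:Sums} with
\[
x_i = \frac{\varphi(A_{i,n})}{n}, \qquad v = \frac{L^1_n L^\infty_n}{n}, \qquad r = \frac{\eta}{\sqrt{2} \, d L^1_n}.
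\]
Summing over $\varphi$, we find that for all large $n$,
\[
\Pr{D_n \geq \eps} \leq \Pr{L^1_n Z_n > \eta} \leq 8 d^2 \exp \left( - \frac{\eta^2}{4 d^2} \cdot \frac{n}{(L^1_n)^3 L^\infty_n} \right).
\]
Under \eqref{Eq:1}, the right-hand side tends to zero. Under \eqref{Eq:2}, it is eventually smaller than $n^{-2}$, and the Borel--Cantelli lemma applies.
\end{proof}

Finite dimensionality entered only through the finite family of functionals $\varphi$. The following example shows that some assumption of this kind is needed.

\begin{Example}
Let $\mathcal{M}$ be the algebra of continuous functions on $\set{-1,1}^{\mathbb{N}}$, with the supremum norm, and let
\[
A_{i,n}(\omega) = \omega_i - \frac{1}{n} \sum_{j=1}^n \omega_j.
\]
Then $\norm{A_{i,n}} \leq 2$ and $A_n = A = 0$, so \eqref{Eq:1}, \eqref{Eq:2} and \eqref{Eq:AN} all hold. Given any $\sigma \in S(n)$, put $k = [n/2]$, and choose $\omega$ with $\omega_{\sigma(i)} = 1$ for $i \leq k$ and $\omega_{\sigma(i)} = -1$ for $k < i \leq n$. At this point,
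\[
\left( \prod_{i=1}^{k} e^{A_{\sigma(i),n}/n} \right)(\omega) = e^{2 k (n-k)/n^2} \rightarrow \sqrt{e} \neq 1.
\]
So convergence to $e^{tA}$ fails at $t = 1/2$ for every sequence of permutations. Thus Theorem~\ref{Thm:Main} does not extend to all Banach algebras, or even to commutative ones, and Theorem~\ref{Thm:Types} is false for $c_n = n$.
\end{Example}

\end{document}
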